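# Global Coordination of Separable Nonconvex Optimization Using Lagrange Multipliers Modulo One

Claude

*Autonomous unpublished manuscript*

***Abstract*— We show that one short broadcast can steer the subsystems of a separable *nonconvex* problem to a *global* solution. Consider $M$ subsystems with bounded costs, bounded resource use and arbitrary local constraints, coupled by $m$ linear equations. Allow a total error $\varepsilon$ in the cost and in each equation, and let $\ell=\log_2(2mM/\varepsilon)$. We first prove that $O(m\ell)$ multiplier vectors determine the decisions of all but $O((m\ell)^7)$ subsystems, when each subsystem reads its rounded Lagrangian modulo one. Then, we construct a signal of $O(rm^2\ell^3)$ bits that determines all decisions, where $r\le m$ bounds the ranks of the coupling blocks. For large $M$ and small $\varepsilon$, every scheme needs $\Omega(m^2\log(1/\varepsilon))$ bits, even for $r=1$. Schemes that only add a broadcast price function to each local cost can need $\Omega(\sqrt M)$ bits. The results concern the existence and length of the signal, not the cost of computing it.**

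## I. Introduction

In many large-scale control problems, a great number of subsystems share a few resources. A fleet of vehicles or generators that must follow a common power profile is a typical example. If the problem is convex, a coordinator does not need to address the subsystems one by one. It announces one price per coupling constraint, and every subsystem derives its decision from these prices and its own data. The master problem of dual decomposition therefore has dimension $m$, however large the number $M$ of subsystems is. Cummings et al. in [4] made this quantitative. They defined *coordination complexity* as the number of bits that a fully informed coordinator must broadcast. For convex problems with Lipschitz data, they bounded it by $m$ times a logarithmic factor.

Nonlinear dynamics or discrete decisions create a duality gap, and prices then fail to produce the solution. Several authors have tried to close the gap while keeping the subproblems independent. Bertsekas in [3] used proximal convexification, and Tanikawa and Mukai in [16] used a separable variant of the augmented Lagrangian. Tran Dinh, Necoara and Diehl in [18], the starting point of this work, placed dual decomposition inside an exact penalty scheme. These methods maintain auxiliary variables for every subsystem and aim at local solutions or stationary points.

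Global results are of three kinds. The Shapley–Folkman lemma bounds the gap by the nonconvexity of about $m$ subsystems [2], [15], [19]. This error does not vanish in general, although Dey and Xu in [5] obtained asymptotically strong duality under smoothness assumptions. Nonlinear price functions remove the gap [17], but have no short description in general. For integer linear data, proximity bounds [6] limit the number of subsystems that deviate from the convex relaxation. These bounds grow exponentially in $m$ and in the bit length of the data. To our knowledge, no general way was known to coordinate a global solution to accuracy $\varepsilon$ by a signal of length polynomial in $m$ and $\log(M/\varepsilon)$.

*Contribution:* We prove that such a signal exists whenever the data are bounded and a minimizer exists. Let $\ell=\log_2(2mM/\varepsilon)$.

- Theorem 1 is a multiplier rule for global $\varepsilon$-solutions. It uses $O(m\ell)$ multiplier vectors, read modulo one, and $O((m\ell)^7)$ individual instructions.
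- Theorem 2 gives a signal of $O(rm^2\ell^3)$ bits when the coupling blocks have rank at most $r$.
- Theorem 3 shows that order $m^2\log(1/\varepsilon)$ bits are necessary for large $M$ and small $\varepsilon$. For bounded rank, and up to logarithms, nonconvexity thus raises the coordination complexity from $m$ to exactly $m^2$.
- Theorem 4 shows that minimizing a separable Lagrangian cannot achieve this. Even with nonlinear and personalized price functions, it needs $\Omega(\sqrt M)$ bits for $m=1$ and $\varepsilon<1/\sqrt M$.

As in [4], the coordinator knows the whole instance. We do not claim that the signal is cheap to find, or that it certifies optimality. The problem is NP-hard, and verifying optimality can require communication exponential in $m$ [14].

Fractional parts of prices go back to Gomory and Baumol [8]. The closest relative of our main lemma is the theorem of Nguyen and Vu [13] on zero-sum free sequences modulo a prime, in which the number of discarded terms is a power of the modulus. Theorem 2 adapts the sample compression method of Alon et al. [1].

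*Paper outline:* Section II states the coordination problem. In Section III we prove the multiplier rule. Section IV presents a two-level decomposition with a shorter signal. Section V gives lower bounds on scalar test problems.

## II. Motivation: coordination of nonlinear subsystems

Consider subsystems with dynamics $\xi_i^{t+1}=\Phi_i(\xi_i^t,u_i^t)$ that must satisfy linear balance equations over a prediction horizon. Collecting the states and inputs of subsystem $i$ in $x_i$, we obtain
$$
g^*=\min\Big\{\sum_{i=1}^M g_i(x_i)\ \Big|\ \sum_{i=1}^M A_ix_i=b,\ \ x_i\in Z_i\Big\}, \tag{1}
$$
where $b\in\mathbb R^m$. In [18], $Z_i=\{x_i\in X_i\mid F_i(x_i)=0\}$. Here $Z_i$ and $g_i$ are arbitrary, subject to the following.

**Assumption 1:** Problem (1) has a global minimizer $x^*$. Moreover, $|g_i(x)|\le1$ and $\|A_ix\|_\infty\le1$ for all $i$ and $x\in Z_i$.

After scaling, this holds for every feasible problem with compact sets and continuous costs. We fix $r\in\{1,\dots,m\}$ with $\operatorname{rank}A_i\le r$ for all $i$. The choice $r=m$ is always possible.

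Let $0<\varepsilon<1$. An *$\varepsilon$-solution* is a point with
$$
x_i\in Z_i\ \ \forall i,\qquad \Big\|\sum_iA_ix_i-b\Big\|_\infty\le\varepsilon,\qquad \sum_ig_i(x_i)\le g^*+\varepsilon .
$$
The local constraints hold exactly, and the errors are totals rather than averages. If all values of $g_i$ and $A_ix_i$ are multiples of some $\delta>\varepsilon$, an $\varepsilon$-solution is an exact global minimizer.

**Definition 2.1:** A *coordination scheme* consists of a finite set $\Sigma$ of signals and a response rule for each subsystem, both depending only on $M,m,r,\varepsilon$. The rule of subsystem $i$ maps a signal $\sigma$ and the local data $(g_i,A_i,Z_i)$ to a point $x_i(\sigma)\in Z_i$. For every instance satisfying Assumption 1, some signal must produce an $\varepsilon$-solution. The *length* of the scheme is $\log_2|\Sigma|$.

A scheme replaces (1) by the master problem
$$
\min_{\sigma\in\Sigma}\Big\{\sum_ig_i(x_i(\sigma))\ \Big|\ \Big\|\sum_iA_ix_i(\sigma)-b\Big\|_\infty\le\varepsilon\Big\}. \tag{2}
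$$
Its subproblems are independent, and each of its minimizers yields an $\varepsilon$-solution. The length is the number of binary variables in (2), up to rounding.

Logarithms are to base two, and implied constants are absolute. We write $\langle t\rangle\in[-\frac12,\frac12)$ for the residue of $t$ modulo one.

## III. A multiplier rule for global solutions

### A. Reduction to a uniquely represented sum

A sequence of vectors is *dissociated* if it satisfies no nontrivial linear relation with coefficients in $\{0,\pm1\}$. Equivalently, its subset sums are distinct.

Let $W=\lceil M/\varepsilon\rceil$. For $x\in Z_i$, put $a_i(x)=\lfloor WA_ix\rfloor$ and $c_i(x)=\lfloor Wg_i(x)\rfloor$. For each value of $a_i$, subsystem $i$ keeps one point with the least $c_i$. These points form a finite set $Z_i'$.

To break ties, let $N=M(2W+1)^m$. A *table* $w$ assigns a number in $\{1,\dots,2N\}$ to each of the $N$ pairs $(i,a)$ with $a\in\{-W,\dots,W\}^m$. Given $w$, define
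$$
y_i(x)=\big(2NMc_i(x)+w(i,a_i(x)),\ a_i(x)\big)\in\mathbb Z^{m+1},\qquad Y_i=y_i(Z_i').
$$
The map $y_i$ is injective on $Z_i'$. For $\lambda\in\mathbb R^{m+1}$, we call $\lambda^Ty_i(x)$ the *rounded Lagrangian*. Up to scaling, rounding and tie-breaking, it is the usual linear combination of $g_i(x)$ and the entries of $A_ix$.

Both $Y_i$ and $Y_i-Y_i$ lie in the box
$$
B=\{y\in\mathbb Z^{m+1}\mid |y_j|\le W_j,\ j=0,\dots,m\},
$$
where $W_0=4NM(W+1)$ and $W_j=2W$ for $j\ge1$. Let $h$ be the largest length of a dissociated sequence in $B$.

**Lemma 1:** Under Assumption 1, $\log|B|=O(m\ell)$, $h=O(m\ell)$ and $\log\sum_i|Y_i|=O(r\ell)$. Moreover, there is a list of $2^{O(m\ell)}$ tables, depending only on $M,m,\varepsilon$, with the following property. For every instance, there are a table in the list and points $y_i^*\in Y_i$ such that

1. the corresponding points of $Z_i'$ form an $\varepsilon$-solution;
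2. no other choice of $y_i\in Y_i$ satisfies $\sum_iy_i=\sum_iy_i^*$.

*Proof:* The bound on $|B|$ is immediate. Counting subset sums gives $2^h\le h^{m+1}|B|$, so $h=O(m\ell)$. The vector $a_i(x)$ is determined by the signs of $H=m(2W+1)$ affine functions on the range of $A_i$. In dimension at most $r$, these have at most $(2H+1)^r$ sign patterns, which gives the third bound.

Call a choice of $x_i\in Z_i'$ *admissible* if $\sum_ia_i(x_i)=\sum_ia_i(x_i^*)$. Some admissible choice has $\sum_ic_i(x_i)\le\sum_ic_i(x_i^*)$. Each rounding error lies in $[0,1)$, and $M/W\le\varepsilon$. Hence every admissible choice with the least value of $\sum_ic_i$ is an $\varepsilon$-solution.

View these least-cost choices as sets of pairs $(i,a)$. The isolation lemma [11] states that, for independent uniform weights in $\{1,\dots,2N\}$, a nonempty family of subsets of an $N$-element set has a unique lightest member with probability at least $1/2$. Total weights of two choices differ by less than $2NM$. Such a member is therefore the only admissible choice that minimizes the first coordinate of $\sum_iy_i$. This gives properties 1 and 2.

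To fix the list, we use Newman's argument [12]. The family is determined by $\sum_ia_i(x_i^*)$ and by the least value of $c_i$, or its absence, at each pair $(i,a)$. So there are at most $(2W+2)^{2N}$ families. By the union bound, more than $2N\log(2W+2)$ random tables contain, with positive probability, a successful table for each family. ∎

From now on, we fix the table and the points $y_i^*$.

### B. Separation modulo one

Consider sets $D_i\subseteq B\setminus\{0\}$, $i\in I$. The elements of $D_i$ are the *moves* of subsystem $i$. An *exchange* consists of a set of subsystems and one move for each of them. The family is *zero-sum free* if no nonempty exchange has sum zero. By Lemma 1, this holds whenever $D_i\subseteq(Y_i-y_i^*)\setminus\{0\}$.

A *switch* for a vector $d$ is an ordered pair of possibly empty exchanges, involving at most $h$ subsystems in total, such that the first sum minus the second equals $d$.

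**Lemma 2:** For every integer $R\ge0$, one can delete at most $h(R+1)$ subsystems so that the remaining set $I'$ has the following property. For every move $d$ of a subsystem in $I'$ and every $G\subseteq I'$ with $|G|\le R$, there is a switch for $d$ within $I'\setminus G$.

*Proof:* As long as the property fails for some $d\in D_i$ and $G$, record $d$ and delete $G\cup\{i\}$. Suppose that $h+1$ moves $d_1,\dots,d_{h+1}$ are recorded. They satisfy a nontrivial relation with coefficients in $\{0,\pm1\}$. Let $d_s$ be the first move that occurs in it. Then $d_s$ is a signed sum of at most $h$ later moves. These belong to distinct subsystems, all of which survived step $s$. They form a switch for $d_s$, contrary to the choice made at that step. Hence there are at most $h$ steps. ∎

The next lemma converts a real linear functional into a multiplier modulo one. It is a quantitative form of Kronecker's theorem, proved by the classical test-function method; see [9].

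**Lemma 3:** Let $u_1,\dots,u_p\in\mathbb Z^{m+1}$, let $\kappa\ge1$ be an integer, and put
$$
\Lambda=\Big\{z\in\mathbb Z^p\ \Big|\ \|z\|_\infty\le\kappa,\ \sum_jz_ju_j=0\Big\}.
$$
If $\mu\in\mathbb R^p$ is orthogonal to $\Lambda$, then some $\lambda\in\mathbb R^{m+1}$ satisfies
$$
\sum_{j=1}^p|\langle\lambda^Tu_j-\mu_j\rangle|\le\frac{\pi p}{4(\kappa+1)}.
$$

*Proof:* Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\gamma=\cos\frac{\pi}{\kappa+1}$, and let
$$
\varphi(t)=\sum_{a=1}^{\kappa}\sin\Big(\frac{\pi a}{\kappa+1}\Big)\mathrm e(at).
$$
By the addition formula, $(\cos2\pi t-\gamma)\varphi(t)$ has only the frequencies $0$ and $\kappa+1$, both with positive coefficients. Hence
$$
P(t)=\prod_{j=1}^p|\varphi(t_j)|^2,\qquad Q(t)=P(t)\sum_{j=1}^p(\cos2\pi t_j-\gamma)
$$
have nonnegative Fourier coefficients, supported in $\|z\|_\infty\le\kappa$. The constant coefficient of $P$ is positive.

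Substitute $t_j=\lambda^Tu_j-\mu_j$ and integrate over $\lambda\in[0,1]^{m+1}$. For $\|z\|_\infty\le\kappa$, the integral of $\mathrm e(z^Tt)$ is $1$ if $z\in\Lambda$ and $0$ otherwise. Thus $\int P>0$ and $\int Q\ge0$. Since $P\ge0$, some $\lambda$ satisfies
$$
\sum_j(1-\cos2\pi t_j)\le p(1-\gamma)\le\frac{p\pi^2}{2(\kappa+1)^2}.
$$
The claim follows from $1-\cos2\pi t\ge8\langle t\rangle^2$ and the Cauchy–Schwarz inequality. ∎

Put $\tau=1/(10h)$. Let $\Gamma$ be the set of $\lambda\in[0,1)^{m+1}$ whose $j$th coordinate is a multiple of $1/(50h(m+1)W_j)$. An element of $\Gamma$ takes $O(m\ell)$ bits. Rounding any $\lambda$ to $\Gamma$, modulo one, changes $\lambda^Td$ by at most $\tau/10$ modulo one for all $d\in B$.

We can now prove the main estimate. It takes the place of the supporting hyperplane in convex duality.

**Lemma 4:** Let $(D_i)_{i\in I}$ be zero-sum free. There is $E\subseteq I$ with $|E|\le250h^6$ such that either $D_i=\emptyset$ for all $i\in I\setminus E$, or some $\lambda\in\Gamma$ satisfies
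$$
-\tau\le\langle\lambda^Td\rangle<\tfrac14\quad\text{for all }d\in D_i,\ i\in I\setminus E, \tag{3}
$$
$$
|\langle\lambda^Tv\rangle|>h\tau\quad\text{for some }v\in\textstyle\bigcup_{i\in I}D_i. \tag{4}
$$

*Proof:* Put $\kappa=20h^2$, $\rho=h\kappa$ and $R=2\rho h^2+1\le41h^5$. Let $I'$ be given by Lemma 2. If its subsystems have no moves, we take $E=I\setminus I'$. Otherwise we proceed in four steps, considering only moves of subsystems in $I'$.

*Lifting.* Choose a maximal dissociated sequence of moves $u_1,\dots,u_p$, so that $1\le p\le h$. Let $U=[u_1\cdots u_p]$, and define $\Lambda$ as in Lemma 3. By maximality, every move $d$ has a *lift* $\tilde d\in\{0,\pm1\}^p$ with $U\tilde d=d$. Fix one lift for each move, taking unit vectors for the $u_j$. Let $\tilde D_i$ consist of zero and the lifts of the moves in $D_i$.

*A reserve for rounding errors.* Start with $G=\{i_0\}$, where $i_0\in I'$ has a move $d_0$. For each $j$, choose $2\rho$ switches for $u_j$ one after another. Each is chosen within $I'\setminus G$, and its subsystems are then added to $G$. Lemma 2 permits this because $|G|\le1+2\rho ph\le R$ throughout.

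Form an exchange from $d_0$ and, for each $j$, the first members of $\rho$ switches for $u_j$ and the second members of the other $\rho$. Let $c\in\mathbb Z^p$ be the sum of the lifts of its at most $R$ moves. Reversing one switch for $u_j$ changes the sum of the exchange by $\pm u_j$, and each sign is available $\rho$ times. Therefore
$$
U(c+z)\text{ is the sum of a nonempty exchange within }G\quad\forall z\in\mathbb Z^p,\ \|z\|_\infty\le\rho. \tag{5}
$$

*Separation.* We claim that $-c$ lies outside the closed convex set
$$
C=\sum_{i\in I'\setminus G}\operatorname{conv}\tilde D_i+\operatorname{span}\Lambda .
$$
Suppose that $-c=\sum_it_i+s$ with $t_i\in\operatorname{conv}\tilde D_i$ and $s\in\operatorname{span}\Lambda$. By the Shapley–Folkman lemma [15], we may assume that $t_i\in\tilde D_i$ for all but $p$ indices. Replace the remaining $t_i$ by zero. Write $s$ as a linear combination of at most $p$ elements of $\Lambda$, and round its coefficients to the nearest integers. We obtain $q\in\mathbb Z^p$ with
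$$
\|q+c\|_\infty\le p+p\kappa/2\le\rho .
$$
Since $U$ vanishes on $\Lambda$, the vector $Uq$ is the sum of an exchange within $I'\setminus G$. By (5) with $z=-q-c$, the vector $-Uq$ is the sum of a nonempty exchange within $G$. Together they have sum zero, a contradiction.

Hence there is $\mu\ne0$ with $\mu^Tq\ge-\mu^Tc$ for all $q\in C$. In particular, $\mu$ is orthogonal to $\Lambda$. The unit vectors are lifts, so we can scale $\mu$ such that $\max_d|\mu^T\tilde d|=1/6$. Minimizing $\mu^Tq$ over $C$ gives
$$
\sum_{i\in I'\setminus G}\ \max_{t\in\tilde D_i}(-\mu^Tt)\le\mu^Tc\le R/6 .
$$
All terms on the left are nonnegative. So at most $R/(3\tau)$ of these subsystems have a move with $\mu^T\tilde d<-\tau/2$. Let $E$ consist of them, of $G$ and of $I\setminus I'$. Then
$$
|E|\le\tfrac{10}3hR+R+h(R+1)\le6hR\le250h^6 .
$$

*The multiplier.* Apply Lemma 3, whose error is at most $\pi/(80h)<0.4\tau$, and round the result to $\lambda\in\Gamma$. Lifts have entries in $\{0,\pm1\}$, so every move satisfies
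$$
\lambda^Td\equiv\mu^T\tilde d+\delta(d)\pmod 1,\qquad|\delta(d)|\le\tau/2\le1/20 .
$$
The right-hand side has absolute value at most $\frac16+\frac1{20}<\frac14$, and thus equals $\langle\lambda^Td\rangle$. This proves (3). A move with $|\mu^T\tilde v|=1/6$ satisfies (4), because $\frac16-\frac1{20}>\frac1{10}=h\tau$. ∎

### C. The multiplier scheme

In dual decomposition, a subsystem minimizes its Lagrangian. In the following scheme, it repeatedly keeps the near-minimizers of its rounded Lagrangian modulo one.

---

**ALGORITHM 1:** *(Response of subsystem $i$ to multipliers)*

**Signal:** The index of a table, multipliers $\lambda^1,\dots,\lambda^K\in\Gamma$, and the pairs $(j,y_j^*)$ for $j$ in a set $E$.

**Initialization:** If $i\in E$, return the point of $Z_i'$ corresponding to $y_i^*$. Otherwise set $S_i=Y_i$.

**Iteration:** For $k=1,\dots,K$:

*Step 1.* Choose real numbers $\theta(y)\equiv(\lambda^k)^Ty\pmod1$, $y\in S_i$, with $\max\theta-\min\theta<1/2$.

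*Step 2.* Replace $S_i$ by $\{y\in S_i\mid\theta(y)\le\min\theta+\tau\}$.

**End.** Return the point of $Z_i'$ corresponding to the only element of $S_i$.

---

Two valid choices in Step 1 differ by a common integer, so Step 2 is well defined. If an instruction cannot be carried out, the subsystem returns a fixed point of $Z_i$.

**Theorem 1:** Under Assumption 1, there is a signal with
$$
K\le h=O(m\ell),\qquad|E|\le500h^7=O((m\ell)^7)
$$
for which the responses of Algorithm 1 form an $\varepsilon$-solution of (1). The index of the table and each multiplier take $O(m\ell)$ bits.

*Proof:* Start with $E=\emptyset$ and $S_i=Y_i$. We maintain $y_i^*\in S_i$ for $i\notin E$. At stage $k$, apply Lemma 4 to the sets $D_i=(S_i-y_i^*)\setminus\{0\}$, $i\notin E$, and add its exceptional set to $E$. In the first alternative of the lemma, $S_i=\{y_i^*\}$ for all $i\notin E$, and we stop.

In the second alternative, we obtain $\lambda^k$ and a move $v_k$ satisfying (4). For $i\notin E$, (3) shows that
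$$
\theta(y)=(\lambda^k)^Ty_i^*+\langle(\lambda^k)^T(y-y_i^*)\rangle
$$
is a valid choice in Step 1, with $\theta(y_i^*)-\tau\le\min\theta\le\theta(y_i^*)$. Hence $y_i^*$ survives Step 2, and every survivor satisfies $|\langle(\lambda^k)^T(y-y_i^*)\rangle|\le\tau$. The moves at later stages come from survivors, so
$$
|\langle(\lambda^k)^Tv_k\rangle|>h\tau,\qquad|\langle(\lambda^k)^Tv_l\rangle|\le\tau\quad\forall l>k. \tag{6}
$$

Suppose that the second alternative occurs $h+1$ times. Then $v_1,\dots,v_{h+1}$ is not dissociated, so some $v_k$ is a signed sum of at most $h$ later terms. This contradicts (6) by the triangle inequality modulo one. Therefore $K\le h$ and $|E|\le250h^6(h+1)\le500h^7$. Every subsystem returns the point corresponding to $y_i^*$, and Lemma 1 completes the proof. ∎

**Remark 1:** An unscaled example shows why reduction modulo one helps. Let $\nu$ be a positive multiple of three. Suppose that $\nu-1$ subsystems can each save one unit of cost by using one more unit of a resource. Many others can change their use by $+\nu$, and many by $-\nu$, at cost one. The current allocation is then the unique optimum. A linear price must be at least $1$ to hold the first group in place, and at most $1/\nu$ in absolute value to hold the others. Modulo one, the multiplier $(\frac16,\frac13)$ gives all three moves $(-1,1)$, $(1,\nu)$ and $(1,-\nu)$ the positive value $\frac16$.

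## IV. Two-level decomposition with a shorter signal

The signal of Theorem 1 has $O((m\ell)^8)$ bits, and the response only evaluates linear functions on $Y_i$. We now shorten the signal at the price of more local computation. The coordinator broadcasts sample moves, from which each subsystem learns to compare its own options. As in [1], we combine the one-inclusion graph with boosting. The additional difficulty is that two moves of the same subsystem cannot occur in one exchange.

**Lemma 5:** To every finite sequence $T$ in $B$, including the empty one, we can assign a function $\chi_T:B\to\{0,\pm1\}$, independent of the order of $T$, such that

1. $\chi_T(-d)=-\chi_T(d)$ for all $d$;
2. if no nonempty subsequence of $T=(u_1,\dots,u_s)$ has sum zero, then $\chi_{T_j}(u_j)=1$ for all but at most $2h$ indices $j$, where $T_j$ is $T$ without its $j$th term.

*Proof:* For a sequence $u_1,\dots,u_s$ in $B$, let $V$ be the set of $z\in\{0,1\}^s$ whose sum $\sum_jz_ju_j$ is attained by no other vertex of the cube.

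Suppose that $V$ shatters an index set $J$, that is, its projection onto $J$ is all of $\{0,1\}^J$. Then $(u_j)_{j\in J}$ is dissociated. Indeed, given a relation, choose $z\in V$ equal to one at its positive coefficients and zero at its negative ones. Flipping these coordinates gives another vertex with the same sum. Hence $|J|\le h$.

By [10], a subset $V'$ of the cube that shatters no set of size greater than $h$ spans at most $h|V'|$ edges. So every nonempty subset of $V$ has a vertex with at most $2h$ neighbors in that subset. In rounds $1,2,\dots$, delete from $V$ all vertices with at most $2h$ remaining neighbors. The *depth* of a vertex is the round of its deletion, and is zero outside $V$. A vertex of $V$ has at most $2h$ neighbors of equal or greater depth.

Apply this construction to $T$ followed by $d$, and define
$$
\chi_T(d)=\operatorname{sign}\big(\operatorname{depth}(0,\dots,0,0)-\operatorname{depth}(0,\dots,0,1)\big).
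$$
Permuting the terms only permutes the coordinates. Replacing $d$ by $-d$ reflects the cube in its last coordinate and translates all sums. This swaps the two depths and proves property 1. In property 2, the origin belongs to $V$, and $\chi_{T_j}(u_j)\ne1$ means that its $j$th neighbor has equal or greater depth. ∎

Let $\mathcal D$ be the set of pairs $(i,y-y_i^*)$ with $y\in Y_i\setminus\{y_i^*\}$.

**Lemma 6:** For every probability distribution $P$ on $\mathcal D$, there are a set $E$ of at most $288h$ subsystems and a sequence $T$ of at most $24h$ moves such that
$$
P\{(i,d)\mid i\notin E,\ \chi_T(d)\ne1\}\le1/6 .
$$

*Proof:* Put $t=24h$. Let $E$ contain the subsystems whose pairs have total probability above $1/(12t)$, so that $|E|\le288h$. Let $\alpha=P\{i\notin E\}$. We may assume that $\alpha>0$.

Draw $t+1$ independent pairs $(i_j,d_j)$ from $P$ conditioned on $i\notin E$. To form $T^{(j)}$, omit the $j$th pair and keep the moves whose subsystem occurs exactly once among the other $t$ pairs.

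The subsystem $i_j$ occurs in another pair with probability at most $t/(12t\alpha)=1/(12\alpha)$. If it does not, then $T^{(j)}$ and $d_j$ together consist of the moves whose subsystem occurs once in the whole sample. This is an exchange, and it is the same for all such $j$. By Lemma 5, at most $2h$ of these indices have $\chi_{T^{(j)}}(d_j)\ne1$. By symmetry,
$$
\alpha\Pr\{\chi_{T^{(t+1)}}(d_{t+1})\ne1\}\le\frac1{12}+\frac{2h}{t+1}\le\frac16 .
$$
Since $T^{(t+1)}$ is independent of the last pair, one of its realizations has the required property. ∎

---

**ALGORITHM 2:** *(Response of subsystem $i$ to sample moves)*

**Signal:** The index of a table, sequences $T^1,\dots,T^K$ in $B$, and the pairs $(j,y_j^*)$ for $j$ in a set $E$.

*Step 1.* If $i\in E$, select $y_i^*$.

*Step 2.* Otherwise select $y\in Y_i$ such that $\sum_{k=1}^K\chi_{T^k}(y'-y)>0$ for all $y'\in Y_i\setminus\{y\}$.

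**End.** Return the corresponding point of $Z_i'$, or a fixed point of $Z_i$ if there is none.

---

The functions $\chi_T$ are odd, so at most one $y$ passes the test in Step 2.

**Theorem 2:** For instances satisfying Assumption 1 with $\operatorname{rank}A_i\le r$, Algorithm 2 gives a coordination scheme of length $O(rm^2\ell^3)$. In particular, the master problem (2) needs only $O(m^3\ell^3)$ binary variables, without any restriction on the ranks.

*Proof:* We may assume that $\mathcal D\ne\emptyset$. Let $K$ be the least integer with $(4/3)^K>|\mathcal D|$. By Lemma 1, $K=O(r\ell)$.

Give each pair in $\mathcal D$ weight one. In round $k=1,\dots,K$, apply Lemma 6 to the normalized weights to obtain $E^k$ and $T^k$. Then multiply by four the weight of each pair $(i,d)$ with $i\notin E^k$ and $\chi_{T^k}(d)\ne1$. The total weight grows by a factor of at most $3/2$ per round. It therefore ends at no more than $|\mathcal D|(3/2)^K<2^K$.

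Put $E=\bigcup_kE^k$, and let $(i,d)\in\mathcal D$ with $i\notin E$. The final weight of this pair is below $2^K$, so $\chi_{T^k}(d)\ne1$ in fewer than $K/2$ rounds. Thus $\sum_k\chi_{T^k}(d)>0$, and subsystem $i$ selects $y_i^*$. By Lemma 1, the responses form an $\varepsilon$-solution.

The signal contains $O(Kh)=O(rm\ell^2)$ vectors and indices, each of $O(m\ell)$ bits. ∎

## V. Lower bounds on scalar test problems

In the instances below, each subsystem has one variable in $[0,1]$, an affine cost and two feasible values. Two values are described by one quadratic equation, so these instances have the form of the test problems in [18].

The first construction hides about $m/2$ hyperplanes, each of which is decoded after the preceding ones. It is an augmented indexing argument; see [7] for related arguments about halfspaces. We allow $\eta$ wrong responses so that the bound also applies to the multipliers of Theorem 1.

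**Theorem 3:** Let $s=\lfloor m/2\rfloor\ge1$, and let $q\ge1$ and $\eta\ge0$ be integers with
$$
\varepsilon<2^{-q-1},\qquad M\ge(2\eta+1)s^2q .
$$
Consider response rules with a signal set $\Sigma$. Suppose that every instance satisfying Assumption 1 with $Z_i=\{0,1\}$ and $g_i=0$ has a signal whose responses agree with an $\varepsilon$-solution at all but $\eta$ subsystems. Then $\log|\Sigma|\ge s^2q$.

*Proof:* Take arbitrary bits $\beta_{jkl}$, where $1\le j,k\le s$ and $1\le l\le q$. Define
$$
\alpha_{jk}=\sum_{l=1}^q\beta_{jkl}2^{-l}+2^{-q-1},\qquad\theta_{jkl}=\sum_{l'<l}\beta_{jkl'}2^{-l'}+2^{-l}.
$$
Then $\alpha_{jk}-\theta_{jkl}$ is positive if $\beta_{jkl}=1$ and negative otherwise. For each triple, create $2\eta+1$ subsystems with the coupling column
$$
v_{jkl}=(e_k;\ \alpha_{1k},\dots,\alpha_{j-1,k},\ \theta_{jkl},\ 0,\dots,0)\in\mathbb R^s\times\mathbb R^s,
$$
where $e_k$ is the $k$th unit vector. Pad with zero rows and columns, and set $b=(2\eta+1)\sum\beta_{jkl}v_{jkl}$. All entries are multiples of $2^{-q-1}$, so every $\varepsilon$-solution satisfies the coupling constraints exactly.

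In such a solution, let $\bar x_{jkl}\in[0,1]$ be the average decision of the group $(j,k,l)$. Then
$$
\sum_{j,k,l}(\bar x_{jkl}-\beta_{jkl})v_{jkl}=0. \tag{7}
$$
We show by induction on $j$ that $\bar x_{jkl}=\beta_{jkl}$. The functional $(u;u')\mapsto\sum_k\alpha_{jk}u_k-u'_j$ vanishes on all columns with first index greater than $j$. Applying it to (7) and using the induction hypothesis gives
$$
\sum_{k,l}(\bar x_{jkl}-\beta_{jkl})(\alpha_{jk}-\theta_{jkl})=0 .
$$
Every term is nonpositive, so every term is zero, as claimed. Consequently, a successful signal makes the majority response of each group equal to $\beta_{jkl}$.

Suppose that two different bit arrays share a successful signal. Let $(j,k,l)$ be the lexicographically first position where they differ. The column $v_{jkl}$ depends only on earlier bits. This group therefore has the same local data, and gives the same responses, in both instances. This is a contradiction, so $|\Sigma|\ge2^{s^2q}$. ∎

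**Corollary 1:** Let $m\ge2$ and $\varepsilon=1/M$.

1. If $M\ge m^3$, the least length of a coordination scheme is $\Omega(m^2\log M)$ and $O(rm^2\log^3M)$.
2. If $M\ge C_0m^{10}$ for a sufficiently large absolute constant $C_0$, then Algorithm 1 with $|E|\le500h^7$ needs $K+1=\Omega(m)$ on some instance.

*Proof:* Take $q=\lfloor\log M\rfloor-2$, and note that $\ell=O(\log M)$. Part 1 follows from Theorem 2 and from Theorem 3 with $\eta=0$. For part 2, take $\eta=500h^7$. Then $(2\eta+1)s^2q=O(m^9\log^8M)$, which is at most $M$ if $C_0$ is large enough. Outside $E$, the responses depend only on the table and the multipliers. These take $O((K+1)m\log M)$ bits, while Theorem 3 requires $\Omega(m^2\log M)$. ∎

Finally, we show that the usual form of the response has to be given up. The next result covers linear prices, nonlinear prices and proximal terms whose centers are set by the coordinator.

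**Theorem 4:** Let $m=1$, $\nu=\lfloor\sqrt M\rfloor\ge2$ and $\varepsilon<1/\nu$. Fix arbitrary functions $\psi_i^\sigma:\mathbb R\to\mathbb R$, $\sigma\in\Sigma$, that do not depend on the instance. Suppose that every instance satisfying Assumption 1 with $A_i=1$ and $|Z_i|=2$ has a signal $\sigma$ and an $\varepsilon$-solution $x$ with
$$
x_i\in\operatorname*{argmin}_{z\in Z_i}\ \{g_i(z)+\psi_i^\sigma(z)\}\quad\forall i. \tag{8}
$$
Then $|\Sigma|\ge\frac12\exp((\nu-1)/8)$.

*Proof:* Describe a subsystem by a triple: a base point of cost zero, an alternative point, and the cost of the alternative. For $0\le a<\nu$, define the types
$$
P_a=\Big(\frac a\nu,\frac{a+1}\nu,-1\Big),\qquad Q_a=\Big(\frac a\nu,\frac{a+1}\nu,1\Big),\qquad Q_\nu=(1,0,1).
$$
Draw the types independently. Each $P_a$ has probability $1/(4M)$, and $Q_0,\dots,Q_\nu$ share the remaining probability equally. Let $b$ be the sum of the base points.

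By Markov's inequality, with probability at least $1/2$ there are at most $\nu/2$ subsystems of the $P$ types. In this event, the base allocation is the only $\varepsilon$-solution. Indeed, an $\varepsilon$-solution satisfies the coupling constraint exactly. Any other such allocation moves $j\ge1$ subsystems of type $Q_\nu$ and $j\nu$ others, at a total cost of at least $j+j\nu-\nu\ge1$.

Fix $\sigma$ and $i$, and put $\Delta_a=\psi_i^\sigma((a+1)/\nu)-\psi_i^\sigma(a/\nu)$. Suppose that the base point satisfies (8) for all $Q$ types. Then $\Delta_a\ge-1$ for all $a$, and $\sum_a\Delta_a\le1$. Type $P_a$ requires $\Delta_a\ge1$, which then fails for at least $(\nu-1)/2$ values of $a$. In either case, the base point of subsystem $i$ violates (8) with probability at least
$$
\min\Big\{\frac3{4(\nu+1)},\frac{\nu-1}{8M}\Big\}=\frac{\nu-1}{8M}.
$$
By independence, a fixed signal supports the base allocation with probability at most $\exp(-(\nu-1)/8)$. The union bound over $\Sigma$ completes the proof. ∎

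## VI. Conclusion

We have shown that, for bounded data, the duality gap does not prevent a small master problem from coordinating nonconvex subsystems to a global $\varepsilon$-solution. A signal polynomial in $m$ and $\log(M/\varepsilon)$ always suffices, whereas additive price functions can need order $\sqrt M$ bits. For blocks of bounded rank, in the regime of Corollary 1, the optimal length is $m^2$ up to logarithmic factors. For blocks of full rank, our bounds leave a gap between $m^2$ and $m^3$. We have not optimized the exponent $7$ in Theorem 1, and do not know whether a number of individual instructions nearly linear in $m$ is enough there.
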